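# MESH-ROBUST CONVERGENCE AND LOCKING OF ALTERNATING SCHEMES FOR ELLIPTIC PROBLEMS IN THE QUANTIZED TT FORMAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order elliptic problem on a grid with $2^L$ points per direction has a condition number of order $4^L$. We give conditions under which the unpreconditioned alternating linear scheme (ALS) in the quantized tensor train format, with exact local solves, is not affected by this number. We assume that the digits are ordered coordinate by coordinate, that the ranks are maximal on a fixed number of coarsest and finest levels, and that the iterates lie in an $H^1$-bounded set whose continuum limits satisfy a generic nondegeneracy condition. Then every half-sweep achieves a fraction $c/L$ of the decrease obtainable by minimizing over the sum of all its local spaces. The constant is independent of the mesh and of the remaining ranks inside the coordinates. If the solution is representable in the format, the same bound governs the local linear convergence. For Laplace-type operators and $H^2$-regular solutions the local rate is independent of $L$. Nondegeneracy cannot be dropped: for a two-dimensional Neumann problem with an analytic low-rank solution, ALS needs at least $c\,2^L$ sweeps from certain starting points arbitrarily close to the solution.

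**Key words.** ALS, quantized tensor train, elliptic problems, mesh independence, subspace correction, locking

**AMS subject classifications.** 15A69, 65K10, 65N55

## 1. Introduction

If the indices of a uniform grid of width $h=2^{-L}$ in $D$ dimensions are written in binary, a grid function becomes a tensor of order $d=DL$. The tensor train (TT) decomposition of this tensor is known as the quantized TT or QTT format [7, 14]. Solutions of elliptic problems can often be approximated in it with a number of parameters that is polylogarithmic in the accuracy [6]. For low-rank data, one sweep of the alternating linear scheme (ALS) [5] has a cost linear in $L$. This gives an efficient solver only if the number of sweeps also grows slowly with $L$.

Rohwedder and Uschmajew [16] proved that ALS converges locally linearly at minimizers whose Hessian is positive definite modulo the gauge directions. Their rate is that of a block Gauss–Seidel method, and for its size they refer to general estimates. Oseledets, Rakhuba and Uschmajew [15] interpreted the linearization as a subspace correction method on the tangent space, and further convergence results are given in [4]. The rate bounds for the enriched variant AMEn [3] rest on steepest descent. As far as we know, the quantitative bounds available for such schemes depend on the condition number, which here is of order $4^L$.

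Bachmayr and Kazeev [1] obtained mesh-robust complexity bounds for a different method, a soft thresholding iteration with an explicit BPX preconditioner. Slow convergence of plain sweeps on fine grids has been observed numerically and has motivated multigrid variants [2, 10, 11]. We know of no earlier theorem that shows plain ALS to be robust in $L$, or that proves an exponential slowdown.

In this work we show that both cases occur. For a given half-sweep, let $T$ be the sum of the $d$ local spaces it visits. At a fixed point of full rank, $T$ is the tangent space. For a quadratic energy, minimization over the tangent space is the Gauss–Newton step, which preconditioned Riemannian methods try to approximate [8]. Our main result, Theorem 3.4, says that a half-sweep achieves a fraction $c/L$ of the decrease available on $T$. It holds for convex energies whose Hessians are uniformly equivalent to the $H^1$ inner product, so rough coefficients are allowed. It requires the coordinatewise ordering of the digits, maximal ranks on a fixed number of outer levels, and a nondegeneracy assumption (N) on the set containing the iterates. For Laplace-type operators and sufficiently regular iterates, the factor $1/L$ disappears.

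The estimate is not asymptotic. Assumption (N) holds in mesh-independent neighborhoods of generic functions of finite rank, and on every negative sublevel set of a one-dimensional Dirichlet problem. Without (N), Theorem 4.3 gives a Neumann problem on which ALS needs $c\,2^L$ sweeps.

Both results come from the same observation. The right basis at level $k$ is a space of shape functions on a cell of width $2^{-k}$. Under (N), its values at the two ends of the cell can be prescribed stably and independently. It then acts as a conforming finite element, and a sweep acts as a hierarchical basis method [19]. If instead the values at one end determine those at the other, continuity ties the levels together and the iteration locks. The role of such splitting conditions is familiar from nearly singular linear systems [9]. Here the spaces are produced by the iteration itself, and their stability has to be deduced from the iterates.

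All statements concern exact arithmetic; for rounding errors see [1]. In general we do not prove convergence to a global minimizer, and the neighborhoods in Corollaries 3.8 and 3.9 may depend on $L$.

Section 2 fixes the notation. Section 3 contains the main estimate, its consequences, and a finite termination result for the one-dimensional Laplacian. Section 4 verifies (N) in several cases and proves the lower bound.

## 2. The quantized TT format

**2.1. Grid functions and energies.** Let $N=2^L$ and $h=1/N$. We identify a function $X$ on $\{0,\dots,N-1\}^D$ with a piecewise constant function on $(0,1)^D$. The $L^2$ inner product and norm are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$. On grid functions, $\partial_\nu$ is the forward difference quotient in direction $\nu$, set to zero at the last index. Let $\Gamma_\nu\subseteq\{0,N-1\}$ mark the Dirichlet faces, and put

$$|X|_\nu^2=\|\partial_\nu X\|^2+h^{-1}\sum_{m\in\Gamma_\nu}\|X|_{m_\nu=m}\|^2,\qquad \|X\|_1^2=\|X\|^2+\sum_\nu|X|_\nu^2 .$$

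The same notation is used for functions of a subset of the variables. We minimize a $C^2$ functional $J$ satisfying

$$\alpha\|w\|_1^2\le J''(X)(w,w)\le\beta\|w\|_1^2\quad\text{for all }X,w,\qquad \kappa:=\beta/\alpha, \tag{E}$$

with $\alpha>0$. For the usual finite difference and multilinear finite element discretizations of coercive second-order problems, $\alpha$ and $\beta$ are independent of $L$.

We say that $J$ is of *Laplace type* if, in addition, it is quadratic and its Hessian is the finite difference form of

$$-\sum_\nu\partial_\nu\big(a_\nu(x_\nu)\partial_\nu\big)+c(x),$$

with $a_\nu$ positive and Lipschitz and $c$ bounded. This means that the summands of $|\cdot|_\nu^2$ and $\|\cdot\|^2$ are weighted by the corresponding point values of $a_\nu$ and $c$.

**2.2. Flags and half-sweeps.** We list the binary digits of $m_1$ from coarse to fine, then those of $m_2$, and so on. Grid functions thereby become elements of $\mathcal H=(\mathbb R^2)^{\otimes d}$ with $d=DL$. Bond $i$ corresponds to the factorization $\mathcal H=\mathcal H_{\le i}\otimes\mathcal H_{>i}$. The bonds $\nu L$ are called *coordinate bonds* and the others *inner bonds*.

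The set $\mathcal T_{\le\mathbf r}$ consists of the tensors whose unfolding at bond $i$ has rank at most $r_i$ for all $i$. We always assume $r_0=r_d=1$, $r_i\le2r_{i-1}$ and $r_{i-1}\le2r_i$.

A *left flag* is a sequence of subspaces $U_0=\mathbb R$, $U_i\subseteq U_{i-1}\otimes\mathbb R^2$. A *right flag* is a sequence $V_d=\mathbb R$, $V_i\subseteq\mathbb R^2\otimes V_{i+1}$. Here $1\le i<d$. For a pair of flags we define

$$\mathcal L_i=U_i\otimes\mathcal H_{>i},\qquad \mathcal R_i=\mathcal H_{\le i}\otimes V_i,\qquad T_i=\mathcal L_{i-1}\cap\mathcal R_i,\qquad T=\sum_{i=1}^dT_i .$$

The spaces $\mathcal L_i$ decrease and the spaces $\mathcal R_i$ increase. The space $T_i=U_{i-1}\otimes\mathbb R^2\otimes V_i$ is obtained by varying the $i$-th TT core. If the flags consist of the column and row spaces of one tensor of rank $\mathbf r$, then $T$ is its tangent space, cf. [12].

A *forward half-sweep* starts from a right flag and a tensor $X\in\mathcal R_1=T_1$. For $i=1,\dots,d$ it computes

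$$X_i=\operatorname*{argmin}_{T_i}J,$$

and for $i<d$ it then chooses $U_i\subseteq U_{i-1}\otimes\mathbb R^2$ with $X_i\in U_i\otimes V_i$. The result is $X^+=X_d$. Backward half-sweeps are defined symmetrically.

ALS with ranks $\mathbf r$ alternates the two kinds of half-sweep, with $\dim U_i=\dim V_i=r_i$. This is the QR-based algorithm of [5], where any completion of the basis is allowed if a rank drops. Each half-sweep determines a pair of flags, one old and one new, and hence a space $T$. One of the tensors $X,X^+$ lies in all $\mathcal R_i$, and the other lies in all $\mathcal L_i$.

At the coordinate bonds we write $F_\nu=U_{\nu L}$ and $W_\nu=V_{\nu L}$, and we set

$$S_\nu=\mathcal L_{(\nu-1)L}\cap\mathcal R_{\nu L}=F_{\nu-1}\otimes\mathbb R^N\otimes W_\nu .$$

**2.3. Cells.** An inner bond $i=(\nu-1)L+k$ divides direction $\nu$ into $2^k$ cells of width $H=2^{-k}$, each with $M=2^{L-k}\ge2$ points. An element $g\in\mathcal H_{>i}$ is a function of $t\in\{0,\dots,M-1\}$ whose values are functions of $x_{\nu+1},\dots,x_D$. We call $g(0)$ and $g(M-1)$ its *end values* and put

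$$[g]^2=M\sum_{t=0}^{M-2}\|g(t+1)-g(t)\|^2,\qquad [g]_H^2=[g]^2+H^2\|g(0)\|^2 .$$

With respect to the associated form $[\cdot,\cdot]$, functions that are affine in $t$ are orthogonal to functions with zero end values. The affine function $\ell_g$ with the end values of $g$ therefore satisfies

$$[g-\ell_g]\le[g],\qquad[\ell_g]_H\le[g]_H. \tag{2.1}$$

Expand a grid function as $w=\sum_\sigma f_\sigma\otimes w_\sigma$ in an orthonormal basis of the grid functions of $x_1,\dots,x_{\nu-1}$. Its *pieces* are $w_{\sigma j}(t)=w_\sigma(jM+t)$. Thus $w\in\mathcal R_i$ if and only if all its pieces lie in $V_i$. Counting the differences inside the cells, and using the discrete Sobolev inequality $\max_m\|w_\sigma(m)\|\le\|w_\sigma\|+\|\partial_\nu w_\sigma\|$, we get

$$H^{-1}\sum_{\sigma,j}[w_{\sigma j}]^2\le|w|_\nu^2,\qquad H^{-1}\sum_{\sigma,j}[w_{\sigma j}]_H^2\le3\|w\|_1^2. \tag{2.2}$$

If all pieces of $b$ have zero end values, then $b$ has no jumps between cells and no boundary term in direction $\nu$. Since $\|g(t)-g(0)\|\le[g]$, it follows that

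$$|b|_\nu^2=H^{-1}\sum_{\sigma,j}[b_{\sigma j}]^2,\qquad\|b\|\le H|b|_\nu. \tag{2.3}$$

Let $I_i$ be the operator replacing every piece $g$ by $\ell_g$. We measure regularity by

$$\omega(X)=\sum_{\nu=1}^D\sum_{k=1}^{L-1}|X-I_{(\nu-1)L+k}X|_\nu^2 .$$

By (2.1)–(2.3) we have $|X-I_iX|_\nu\le|X|_\nu$. Hence

$$\omega(X)\le2\omega(Z)+2L\|X-Z\|_1^2$$

for every $Z$. If the interior second difference quotients of $Z$ in each direction are bounded in $L^2$, the Poincaré inequality on the cells gives $|Z-I_iZ|_\nu=O(H)$. In that case $\omega(Z)$ is bounded independently of $L$.

## 3. The convergence of the alternating linear scheme

**3.1. A half-sweep as a subspace correction method.** We first reduce the analysis to a separate splitting problem at each bond. Since we use the flags actually visited by the half-sweep, no linearization is needed.

LEMMA 3.1. *For every pair of flags the following holds.*

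(i) *$T\subseteq\mathcal L_i+\mathcal R_i$ for $1\le i<d$. If $\pi$ is any linear projection of $\mathcal H_{>i}$ onto $V_i$ and $w\in\mathcal L_i+\mathcal R_i$, then $w-(I\otimes\pi)w\in\mathcal L_i$.*

(ii) *Let $w=y_i+z_i$ with $y_i\in\mathcal R_i$ and $z_i\in\mathcal L_i$ for $1\le i<d$. Put $y_0=z_d=0$ and $y_d=z_0=w$. Then $w_i:=y_i-y_{i-1}\in T_i$ for $1\le i\le d$.*

*Proof.* We have $T_j\subseteq\mathcal R_i$ for $j\le i$ and $T_j\subseteq\mathcal L_i$ for $j>i$. The operator $I\otimes(I-\pi)$ annihilates $\mathcal R_i$ and maps $\mathcal L_i$ into itself. This proves (i). For (ii), note that $y_i-y_{i-1}\in\mathcal R_i$ equals $z_{i-1}-z_i\in\mathcal L_{i-1}$. ∎

The splittings at different bonds may thus be chosen independently. Let $K$ be the smallest constant such that every $w\in T$ has splittings as in (ii) with

$$\sum_{i=1}^{d-1}\big(\|y_i\|_1^2+\|z_i\|_1^2\big)\le K\|w\|_1^2 .$$

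The next proof uses the standard summation argument of subspace correction theory [17, 18].

PROPOSITION 3.2. *Let $J$ satisfy* (E) *on $T$. Let $X^+$ arise from $X\in T$ by successive exact minimization along $T_1,\dots,T_d$, in this or the reverse order. Then*

$$J(X)-J(X^+)\ge\frac1{1+\kappa K}\Big(J(X)-\min_TJ\Big).$$

*Proof.* Consider the forward order, with iterates $X=X_0,\dots,X_d=X^+$. Let $g_i=J'(X_i)|_T$, and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_1$ on $T$. The functional $g_i$ vanishes on $T_i$, which contains $X_{i-1}-X_i$. For convex functions with $\beta$-Lipschitz derivative one has [13, Theorem 2.1.5]

$$J(Z)-J(Z')-J'(Z')(Z-Z')\ge\frac1{2\beta}\|J'(Z)-J'(Z')\|_*^2 .$$

Hence $\sum_i\|g_i-g_{i-1}\|_*^2\le2\beta\Delta$, where $\Delta=J(X)-J(X^+)$. For $w\in T$, Lemma 3.1 gives

$$g_d(w)=\sum_{i=1}^d(g_d-g_i)(w_i)=\sum_{j=2}^d(g_j-g_{j-1})(y_{j-1})\le(2\beta\Delta K)^{1/2}\|w\|_1 .$$

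By strong convexity, $J(X^+)-\min_TJ\le\|g_d\|_*^2/(2\alpha)\le\kappa K\Delta$. Adding $\Delta$ proves the claim. For the reverse order, the $z_i$ take the place of the $y_i$. ∎

The proposition applies to ALS, because the iterate preceding the $i$-th micro-step lies in $T_i$. Using Euclidean projections in Lemma 3.1 and norm equivalence gives only $K=O(L4^L)$. The task is to find better projections.

**3.2. Main assumption and main estimate.** Let $u\in H^1((0,1)^D)$ be nonzero. We say that $u$ has *coordinate ranks* $\mathbf s=(s_0,\dots,s_D)$, with $s_0=s_D=1$, if for every $\nu=1,\dots,D$ it has a representation of minimal length

$$u=\sum_{\sigma=1}^{s_\nu}f_\sigma(x_1,\dots,x_\nu)\,g_\sigma(x_{\nu+1},\dots,x_D). \tag{3.1}$$

We take the $g_\sigma$ orthonormal. The $f_\sigma$ are then partial integrals of $u$ and belong to $H^1$. For grid functions, the coordinate ranks are the ranks at the coordinate bonds.

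DEFINITION 3.3. *The function $u$ is* nondegenerate *if for each $\nu=1,\dots,D$ the $2s_\nu$ functions $f_\sigma$, $\partial_\nu f_\sigma$ in* (3.1) *are linearly independent.*

For $D=1$ this excludes only the multiples of exponentials $e^{\lambda x}$, $\lambda\in\mathbb R$. For each $L$, let $\mathcal X_L$ be a set of grid functions, to be thought of as the region in which the iterates move.

MAIN ASSUMPTION (N). *There is an $R$ with $\|X\|_1\le R$ for all $L$ and all $X\in\mathcal X_L$. Every $L^2$ limit of a sequence $X_n\in\mathcal X_{L_n}$ with $L_n\to\infty$ is nondegenerate with coordinate ranks $\mathbf s$.*

The multilinear interpolants of such a sequence are bounded in $H^1$ and differ from it by $O(h)$ in $L^2$. By Rellich's theorem the sequence therefore has $L^2$ accumulation points, and they lie in $H^1$. We discuss (N) in Section 4.

We call the ranks $\mathbf r$ *$k_0$-saturated* if $L>2k_0$ and

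$$r_{(\nu-1)L+k}=2^ks_{\nu-1},\qquad r_{\nu L-k}=2^ks_\nu\qquad(0\le k\le k_0,\ 1\le\nu\le D).$$

The other ranks are arbitrary. For large $L$, an example is

$$r_{(\nu-1)L+k}=\min\{2^ks_{\nu-1},\ r,\ 2^{L-k}s_\nu\},\qquad r\ge2^{k_0}\max_\nu s_\nu .$$

THEOREM 3.4. *Assume* (N). *There are $k_0$ and $C$, depending only on the family $(\mathcal X_L)$, with the following property. Let $\mathbf r$ be $k_0$-saturated and let $J$ satisfy* (E). *Then every half-sweep of ALS with $X,X^+\in\mathcal X_L$ satisfies*

$$J(X)-J(X^+)\ge\theta\Big(J(X)-\min_TJ\Big),\qquad\theta=\frac1{C\kappa L}. \tag{3.2}$$

*If $J$ is of Laplace type, then the inequality also holds with*

$$\theta=\frac1{C'\big(1+\omega(X)+\omega(X^+)\big)}, \tag{3.3}$$

*where $C'$ depends in addition on $\alpha$, $\beta$ and the bounds and Lipschitz constants of the coefficients.*

The singular values at the inner bonds do not enter, and they are allowed to vanish. This matters because for smooth functions they decay exponentially with the level.

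**3.3. Stable splittings and proof of the main estimate.** For an inner bond $i=(\nu-1)L+k$, we call $U_i$ *full* if $U_i=F_{\nu-1}\otimes\mathbb R^{2^k}$. In that case we set $\eta_i=0$. Otherwise, let $\eta_i\in[0,\infty]$ be the smallest constant such that for every affine $\ell$ with values in $W_\nu$ there is a $v\in V_i$ with the same end values and

$$[v-\ell]\le\eta_i[\ell]_H. \tag{3.4}$$

For $\Lambda\ge1$, a pair of flags is called *$\Lambda$-regular* if all $\eta_i\le\Lambda$ and

$$\|f\|_1\le\Lambda\|f\|\qquad\text{for all }f\in F_\nu\text{ and all }f\in W_\nu,\quad1\le\nu<D. \tag{3.5}$$

The following lemma is the central step. It finds almost affine functions in $V_i$ by averaging the iterate over all cells.

LEMMA 3.5. *Assume* (N). *There are $k_0$ and $\Lambda$ such that the following holds. Let a pair of flags have $k_0$-saturated dimensions. Let $X,X'\in\mathcal X_L$, where $X$ lies in all $\mathcal R_i$ and $X'$ lies in all $\mathcal L_i$. Then the pair is $\Lambda$-regular, and*

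$$\eta_i\le\Lambda|X-I_iX|_\nu \tag{3.6}$$

*at every inner bond $i$ in direction $\nu$.*

*Proof.* We first suppose that $\|X-u\|<\varepsilon$ for a fixed nondegenerate $u$ with coordinate ranks $\mathbf s$. Constants may depend on $u$ and $R$. Fix $\nu$ and write $s=s_\nu$. For a function $\varphi$ of $x_1,\dots,x_\nu$, the expression $(\varphi,u)$ denotes integration over these variables only.

By nondegeneracy there are $\varphi_1,\dots,\varphi_{2s}\in C_c^\infty((0,1)^\nu)$ biorthogonal to $f_1,\dots,f_s,\partial_\nu f_1,\dots,\partial_\nu f_s$. On their span $\Phi$, the map

$$\varphi\mapsto\big((\varphi,u),\,(\varphi,\partial_\nu u)\big) \tag{3.7}$$

is injective.

*Step 1: coordinate bonds.* For $\sigma\le s$, the function $(\varphi_\sigma,X)$ lies in $W_\nu$. It differs from $g_\sigma$ by $O(\varepsilon)$ in $L^2$, and its norm $\|\cdot\|_1$ is at most $\|\varphi_\sigma\|R$. Since $\dim W_\nu=s$, these functions form a uniformly well-conditioned basis of $W_\nu$ when $\varepsilon$ is small. This proves (3.5) for $W_\nu$.

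Suppose likewise that $X'$ is close to some function with coordinate ranks $\mathbf s$. Integrating $X'$ against the factors $g_\sigma$ of that function gives a basis of $F_\nu$, and (3.5) for $F_\nu$ follows in the same way.

*Step 2: averages over the cells.* Let $i=(\nu-1)L+k$. For $k\le k_0$ the space $U_i$ is full, and for $k\ge L-k_0$ we have $V_i=\mathbb R^M\otimes W_\nu$. In both cases $\eta_i=0$. We may therefore assume $H\le2^{-k_0}$ and $M\ge2^{k_0}$.

Write $x'=(x_1,\dots,x_{\nu-1})$. For $\varphi\in\Phi$, let $\bar\varphi_j(x')$ be the mean of $\varphi(x',\cdot)$ over the $j$-th cell, and let $\bar\varphi$ be the corresponding cellwise constant function. For a grid function $Z$ define

$$v_\varphi^Z(t)=H\sum_j\int\bar\varphi_j(x')\,Z(x',jM+t,\cdot)\,dx'.$$

Since $X\in\mathcal R_i$, we have $v_\varphi^X\in V_i$. The Cauchy–Schwarz inequality and $Mh=H$ give

$$[v_\varphi^Z]^2\le M\|\bar\varphi\|^2\,H\sum_{j,t}\int h^2\|\partial_\nu Z(x',jM+t,\cdot)\|^2dx'\le H^2\|\varphi\|^2|Z|_\nu^2. \tag{3.8}$$

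*Step 3: their end values.* Let $X^\flat$ be constant in $x_\nu$ on each cell and agree with $X$ at the first point of the cell. Let $\chi$ be the indicator of the points that are not last in their cell. Then

$$v_\varphi^X(0)=(\bar\varphi,X^\flat),\qquad H^{-1}\big(v_\varphi^X(M-1)-v_\varphi^X(0)\big)=(\chi\bar\varphi,\partial_\nu X). \tag{3.9}$$

For $\varphi\in\Phi$ with $\|\varphi\|=1$ we have

$$\|X^\flat-X\|\le HR,\qquad\|\bar\varphi-\varphi\|=O(H),\qquad\|\chi\bar\varphi-\varphi\|=O(H+M^{-1/2}).$$

Since $\varphi$ has compact support, for small $h$ the difference quotient can be moved onto $\varphi$. This gives

$$(\varphi,\partial_\nu X)=-(\partial_\nu\varphi,u)+O(\varepsilon+h)=(\varphi,\partial_\nu u)+O(\varepsilon+h).$$

Thus (3.9) defines a linear map $\Phi\to W_\nu\times W_\nu$ that differs from (3.7) by $O(\varepsilon+2^{-k_0/2})$ as a map into $L^2\times L^2$. Both $\Phi$ and $W_\nu\times W_\nu$ have dimension $2s$. For small $\varepsilon$ and large $k_0$, the map is therefore bijective with a uniformly bounded inverse.

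Given an affine $\ell$ with values in $W_\nu$, we obtain $\varphi\in\Phi$ such that $v_\varphi^X$ has the end values of $\ell$ and $\|\varphi\|\le CH^{-1}[\ell]_H$. The function $v_\varphi^{I_iX}$ is affine and has the same end values, so it equals $\ell$. Applying (3.8) to $Z=X-I_iX$ yields

$$[v_\varphi^X-\ell]\le C\,|X-I_iX|_\nu\,[\ell]_H .$$

This proves (3.6), and also $\eta_i\le CR$.

*Step 4: uniformity.* The set of all limits in (N) is closed in $L^2$ and bounded in $H^1$, hence compact in $L^2$. Cover it by finitely many of the open balls used above. For large $L$ their union contains $\mathcal X_L$, since otherwise there would be a limit outside the union. We take the largest of the finitely many constants and increase $k_0$ so that $L>2k_0$ is large enough. ∎

LEMMA 3.6. *For a $\Lambda$-regular pair of flags, $K\le C(\Lambda)\,d$.*

*Proof.* We first separate the coordinates. Let $Q_\nu$ be the $L^2$-orthogonal projection onto $\mathcal R_{\nu L}$, with $Q_0=0$ and $Q_D=I$. It acts only on the variables after $x_\nu$, so it does not increase $\|\cdot\|$ or $|\cdot|_\mu$ for $\mu\le\nu$. The other directions are controlled by (3.5). Hence $\|Q_\nu w\|_1\le\Lambda\|w\|_1$. For $w\in T$, Lemma 3.1(i) shows that

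$$w^{(\nu)}:=Q_\nu w-Q_{\nu-1}w\in S_\nu,\qquad\|w^{(\nu)}\|_1\le2\Lambda\|w\|_1. \tag{3.10}$$

Let $i$ be an inner bond in direction $\nu$. Then $Q_{\nu-1}w\in\mathcal R_i$ and $w-Q_\nu w\in\mathcal L_i$, so $w^{(\nu)}\in\mathcal L_i+\mathcal R_i$. It remains to split an arbitrary $y\in S_\nu\cap(\mathcal L_i+\mathcal R_i)$ stably at bond $i$.

If $U_i$ is full, then $y\in\mathcal L_i$ and there is nothing to do. Otherwise, for $g\in\mathbb R^M\otimes W_\nu$, let $\pi_ig$ minimize $[g-v]$ among all $v\in V_i$ with the end values of $g$. Such $v$ exist by (3.4), and the minimizer is unique. It is characterized by the orthogonality of $g-\pi_ig$ to the space $V_i^0$ of elements of $V_i$ with zero end values. Thus $\pi_i$ is a linear projection onto $V_i$. By (2.1) and (3.4),

$$[g-\pi_ig]\le(1+\eta_i)[g]_H .$$

Extend $\pi_i$ by zero on the orthogonal complement of $\mathbb R^M\otimes W_\nu$, and put $\Pi_i=I\otimes\pi_i$. Then $\Pi_iy\in\mathcal R_i$, and $b=y-\Pi_iy\in\mathcal L_i$ by Lemma 3.1(i). Moreover $b\in S_\nu$, and all its pieces have zero end values. From (2.2), (2.3) and (3.5) we obtain

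$$|b|_\nu\le\sqrt3(1+\Lambda)\|y\|_1,\qquad\|b\|^2+\sum_{\mu\ne\nu}|b|_\mu^2\le(1+2\Lambda^2)H^2|b|_\nu^2. \tag{3.11}$$

Every bond thus has a splitting bounded in terms of $\Lambda$. Summing over the bonds proves the claim. ∎

*Proof of Theorem 3.4.* Estimate (3.2) follows from Lemmas 3.5 and 3.6 and Proposition 3.2.

Now let $J$ be of Laplace type, with Hessian form $a$ and energy norm $\|\cdot\|_a$. Let $P_i$ be the $a$-orthogonal projection onto $T_i$. Measured from the minimizer of $J$ on $T$, the error is multiplied in a half-sweep by $(I-P_d)\cdots(I-P_1)$ or by its $a$-adjoint. We estimate the common norm of these operators on $T$. Put $\omega=\omega(X)+\omega(X^+)$.

*Step 1: the splittings are almost orthogonal.* Let $\widehat T_\nu\subseteq S_\nu$ be the sum of the $T_i$ with $(\nu-1)L<i\le\nu L$. Let $w\in\widehat T_\nu$, and let $i$ be an inner bond in direction $\nu$. If $U_i$ is full, we choose $z_i=w-P_iw\in S_\nu\subseteq\mathcal L_i$, so that $P_iz_i=0$.

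Otherwise we choose $z_i=b=w-\Pi_iw$ and estimate $a(b,y)$ for $y\in T_i$. By (3.11), the zero-order term and the directions $\mu\ne\nu$ contribute at most $CH\|w\|_1\|y\|_1$. In direction $\nu$ only differences inside the cells contribute. Replacing $a_\nu$ by a constant on each cell causes another error of the same size. What remains is bounded by

$$CH^{-1}\sum_{\sigma,j}\big|[b_{\sigma j},y_{\sigma j}]\big| .$$

Let $g=y_{\sigma j}\in V_i$, and choose $v$ for $\ell_g$ as in (3.4). The piece $b_{\sigma j}$ is orthogonal to $g-v\in V_i^0$ and to $\ell_g$. Therefore

$$\big|[b_{\sigma j},g]\big|=\big|[b_{\sigma j},v-\ell_g]\big|\le\eta_i[b_{\sigma j}][g]_H .$$

Summing with (2.2) and (2.3) gives $\|P_iz_i\|_a\le C(H+\eta_i)\|w\|_a$. By (3.6), the sum over the inner bonds in direction $\nu$ satisfies

$$\sum_i\|P_iz_i\|_a^2\le c_0\|w\|_a^2,\qquad c_0=C(1+\omega). \tag{3.12}$$

*Step 2: one coordinate.* Apply the $L$ corrections in direction $\nu$, in backward order, to $e\in\widehat T_\nu$. Let $\delta_i\in T_i$ be the subtracted corrections, and let $w\in\widehat T_\nu$ be the result. Then $\|e\|_a^2-\|w\|_a^2=\sum_i\|\delta_i\|_a^2$.

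Decompose $w$ as in Lemma 3.1(ii), using the $z_i$ of Step 1 together with $z_{(\nu-1)L}=w$ and $z_{\nu L}=0$. The error after correction $i$ is $w+\sum_{j<i}\delta_j$, and it is $a$-orthogonal to $w_i$. Hence

$$\|w\|_a^2=-\sum_i\sum_{j<i}a(\delta_j,w_i)=-\sum_ja(\delta_j,P_jz_j).$$

By (3.12), $\|w\|_a^2\le c_0(\|e\|_a^2-\|w\|_a^2)$. The error operator on $\widehat T_\nu$ thus has squared norm at most $c_0/(1+c_0)$. The same holds for its adjoint, which belongs to the forward order.

*Step 3: all coordinates.* Let $e_0\in T$, and let $e_\nu$ be the error after the forward corrections in directions $1,\dots,\nu$. Let $p_\nu$ be the norm of the $a$-orthogonal projection of $e_{\nu-1}$ onto $\widehat T_\nu$. The corrections in direction $\nu$ leave the complementary part unchanged, so

$$\|e_{\nu-1}\|_a^2-\|e_\nu\|_a^2\ge\frac{p_\nu^2}{1+c_0},\qquad\|e_\nu-e_{\nu-1}\|_a\le2p_\nu .$$

Consequently, the projection of $e_0$ onto any $\widehat T_\nu$ has norm at most $2\sum_\mu p_\mu$. The components (3.10) of $e_0$ lie in the spaces $\widehat T_\nu$ by Lemma 3.1(ii). Testing $e_0$ against them gives $\|e_0\|_a\le C\sum_\mu p_\mu$. It follows that

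$$\|e_0\|_a^2\le C(1+c_0)\big(\|e_0\|_a^2-\|e_D\|_a^2\big),$$

which is the assertion with (3.3). ∎

**3.4. Consequences for the iteration.** In this subsection we assume (N) and (E), and that $\mathbf r$ is $k_0$-saturated with $k_0$ from Theorem 3.4. We denote by $X^{(n)}$ the iterate after $n$ half-sweeps, and by $T^{(n)}$ the space of the following half-sweep. Summing (3.2) gives a bound for the whole iteration.

COROLLARY 3.7. *If $\mathcal X_L$ contains all $X\in\mathcal T_{\le\mathbf r}$ with $J(X)\le J(X^{(0)})$, then*

$$\sum_{n\ge0}\Big(J(X^{(n)})-\min_{T^{(n)}}J\Big)\le C\kappa L\Big(J(X^{(0)})-\min_{\mathcal T_{\le\mathbf r}}J\Big).$$

Thus $O(\kappa L/\varepsilon)$ half-sweeps produce an iterate that minimization over all of $T^{(n)}$ would improve by at most $\varepsilon$ times the initial energy gap.

The next result allows the inner ranks to be overestimated.

COROLLARY 3.8. *Suppose that the unconstrained minimizer $Y$ of $J$ lies in $\mathcal T_{\le\mathbf r}$, and that $\mathcal X_L$ contains a neighborhood of $Y$ in $\mathcal T_{\le\mathbf r}$. For all sufficiently close starting points, ALS converges to $Y$, and $e_n=J(X^{(n)})-J(Y)$ satisfies*

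$$e_{n+1}\le(1-\theta+o(1))\,e_n,\qquad\theta=\frac1{C\kappa L}.$$

*If $J$ is of Laplace type, one may take $\theta=1/(C'(1+2\omega(Y)))$. This is bounded below independently of $L$ when the second difference quotients of $Y$ are bounded in $L^2$.*

*Proof.* Since $J$ decreases and is strongly convex, the iterates stay near $Y$, and hence in $\mathcal X_L$. Consider a forward half-sweep from $X=X^{(n)}$ to $X^+$; the backward case is symmetric. Let $\mathsf L_i$ and $\mathsf R_i$ be the $L^2$-orthogonal projections onto $\mathcal L_i$ and $\mathcal R_i$. Then

$$\widetilde Y=\sum_{i=1}^{d-1}(\mathsf L_{i-1}-\mathsf L_i)\mathsf R_iY+\mathsf L_{d-1}Y\in T,\qquad Y-\widetilde Y=\sum_{i=1}^{d-1}\mathsf L_{i-1}(I-\mathsf L_i)(I-\mathsf R_i)Y .$$

Unfold the tensors at bond $i$, and let $P$ and $Q$ be the orthogonal projections onto $U_i^\perp$ and $V_i^\perp$. Since $PX^+=0$ and $XQ=0$,

$$PYQ=P(Y-X^+)\,Y^\dagger\,(Y-X)Q,$$

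where $Y^\dagger$ is the pseudoinverse. Thus $\|Y-\widetilde Y\|_1=O(e_n)$ and $\min_TJ-J(Y)=O(e_n^2)$, with constants depending on $Y$ and $L$. Theorem 3.4 gives $e_{n+1}\le(1-\theta)e_n+O(e_n^2)$. The last assertions follow from (3.3), the continuity of $\omega$, and Section 2.3. ∎

We finally bound the rate in the theorem of Rohwedder and Uschmajew. Let $\tau$ be the TT parametrization, and let $X^*=\tau(\mathbf U^*)$ be a local minimizer of $J$ on $\mathcal T_{\le\mathbf r}$ of rank exactly $\mathbf r$. Their assumption (MA) says that

$$a_*\big(\tau'(\mathbf U^*)\mathbf W,\tau'(\mathbf U^*)\mathbf W\big):=(J\circ\tau)''(\mathbf U^*)(\mathbf W,\mathbf W)$$

defines a positive definite form on the tangent space. Under (MA), repeated forward half-sweeps converge locally R-linearly with a rate at most $q$. Here $q$ is the energy seminorm of the block Gauss–Seidel error operator of this Hessian. For the back-and-forth scheme, the rate per full sweep is at most $q^2$ [16, Corollary 3.9 and Theorem 3.10].

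COROLLARY 3.9. *Let $X^*\in\mathcal X_L$ satisfy* (MA), *and let $\kappa_*$ be the condition number of $a_*$ with respect to $\|\cdot\|_1$. Then*

$$q^2\le1-\frac1{C\kappa_*L}.$$

*Proof.* The map $\tau'(\mathbf U^*)$ turns block Gauss–Seidel into successive minimization of $\frac12a_*(w,w)$ along the spaces $T_i$ of $X^*$. Apply Proposition 3.2 to this functional, and Lemmas 3.5 and 3.6 with $X=X'=X^*$. ∎

The number $\kappa_*$ also governs the Riemannian gradient method with an exact $H^1$ preconditioner. It is at most $\kappa$ if $J'(X^*)=0$. In general it contains a curvature term, which we do not estimate.

**3.5. Solutions of known rank.** For the Euclidean distance to a tensor of known rank, ALS generically terminates after one half-sweep [16, Proposition 3.11]. The projections $\Pi_i$ give an analogue for the one-dimensional Laplacian. Neither (N) nor a good initial guess is needed.

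PROPOSITION 3.10. *Let $D=1$ and $\Gamma_1\ne\emptyset$, and let $J(X)=\frac12|X-Y|_1^2$ with $Y\in\mathcal T_{\le\mathbf r}$. For a tuple $\mathbf Z$ of TT cores of ranks $\mathbf r$, let $V_i(\mathbf Z)$ be the space spanned by the components of the product of its last $d-i$ cores. For almost every $\mathbf Z$, a forward half-sweep ends at $Y$ whenever each $V_i$ contains $V_i(\mathbf Z)$ and the affine functions.*

Such a flag, with $\dim V_i\le r_i+2$, is obtained by adding the grid function $m\mapsto m$ to a random tensor train through the usual concatenation of cores.

*Proof.* Since $V_i$ is the sum of $V_i^0$ and the affine functions, $g-\pi_ig$ is $[\cdot,\cdot]$-orthogonal to all of $V_i$. Hence $\Pi_i$ is the energy-orthogonal projection onto $\mathcal R_i$.

Let $U_i^*$ and $V_i^*$ be the column and row spaces of $Y$ at bond $i$. If $g\in V_i^*$ and $\pi_ig=0$, then $g$ has zero end values and is orthogonal to $V_i(\mathbf Z)$. The absence of a nonzero $g\in V_i^*$ with these two properties is a full-rank condition on a matrix that is polynomial in $\mathbf Z$. It holds when $\mathbf Z$ represents $Y$, and therefore for almost every $\mathbf Z$. For such $\mathbf Z$, each $\pi_i$ is injective on $V_i^*$, so $\Pi_iY$ has column space $U_i^*$.

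Suppose $U_{i-1}\supseteq U_{i-1}^*$, which is true for $i=1$. Then $\Pi_iY\in T_i$. Since this tensor minimizes $J$ even on $\mathcal R_i$, we have $X_i=\Pi_iY$ and $U_i\supseteq U_i^*$. By induction $Y\in T_d$, so $X_d=Y$. ∎

## 4. Discussion of the main assumption

**4.1. Sufficient conditions.** Nondegeneracy is generic, and it is stable in a neighborhood that does not depend on the mesh.

PROPOSITION 4.1.

(i) *Let $u$ be nondegenerate with coordinate ranks $\mathbf s$. There is an $\varepsilon>0$ such that every $v\in H^1$ with coordinate ranks at most $\mathbf s$ and $\|v-u\|\le\varepsilon$ is nondegenerate with coordinate ranks $\mathbf s$. Consequently, for every $R$, assumption* (N) *holds for*

$$\mathcal X_L=\{X:\ X\text{ has coordinate ranks at most }\mathbf s,\ \|X\|_1\le R,\ \|X-u\|\le\varepsilon\}.$$

(ii) *For an open and dense set of cores $G_\nu\in H^1(0,1)^{s_{\nu-1}\times s_\nu}$, the function $G_1(x_1)\cdots G_D(x_D)$ is nondegenerate with coordinate ranks $\mathbf s$. The same holds with $H_0^1$ in place of $H^1$.*

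*Proof.* (i) The map (3.7) for $v$ is $\varphi\mapsto((\varphi,v),-(\partial_\nu\varphi,v))$. It depends continuously on $v\in L^2$, so it is injective on $\Phi$ for small $\varepsilon$. It factors through the pairings of $\varphi$ with the left factors of $v$ and their derivatives. There are at most $2s_\nu=\dim\Phi$ of these functions, so there are exactly that many, and they are independent. The last statement follows because rank bounds are preserved under $L^2$ limits.

(ii) For each $\nu$, take the Gram determinant of the components of $G_1\cdots G_\nu$ together with those of $G_1\cdots G_{\nu-1}G_\nu'$. Take also the Gram determinant of the components of $G_{\nu+1}\cdots G_D$. The product of all these determinants is a continuous polynomial in the cores. It suffices to show that it does not vanish identically.

Choose the entries of each $G_\nu$ to be nonzero smooth bumps with disjoint supports. A bump and its derivative are linearly independent. The required independence then follows by induction over $\nu$, from the left and from the right. ∎

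Part (i) needs closeness only in $L^2$. It therefore covers oscillatory functions with bounded energy near a homogenized limit. In the next two cases, (N) can be verified for whole sublevel sets, as required in Corollary 3.7.

PROPOSITION 4.2.

(i) *Let $D=1$, $\Gamma_1\ne\emptyset$ and $f\in L^2$. Let $J_L(X)=\frac12a_L(X,X)-(f,X)$ satisfy* (E) *uniformly in $L$. For every $\gamma>0$, the sets $\mathcal X_L=\{J_L\le-\gamma\}$ satisfy* (N).

(ii) *Let $E(v)=\int(\frac12|\nabla v|^2-v)$ on $H_0^1((0,1)^2)$, and let $E_s$ be its minimum over the functions of rank at most $s$, where $s\ge1$. Let $J_L$ be the restriction of $E$ to bilinear finite elements with $N\times N$ interior nodes. There is a $\delta>0$ such that* (N) *holds for*

$$\mathcal X_L=\{X:\ \operatorname{rank}X\le s,\ J_L(X)\le E_s+\delta\}.$$

*Proof.* (i) On $\mathcal X_L$ we have $\gamma+\frac\alpha2\|X\|_1^2\le\|f\|\|X\|$. So $\|X\|_1$ is bounded and $\|X\|$ is bounded away from zero. Every limit is a nonzero $H^1$ function that vanishes at an endpoint. It is therefore not a multiple of an exponential.

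(ii) Minimizers $u$ of rank at most $s$ exist by weak compactness. If the rank of $u$ were smaller than $s$, then $E'(u)$ would vanish on all products, and $u$ would solve $-\Delta u=1$. That solution has infinite rank: for odd $j,k$ its sine coefficients are proportional to $1/(jk(j^2+k^2))$, and these form a scaled Cauchy matrix. Hence $u$ has rank $s$.

Choose the orthonormal $g_\sigma$ in (3.1) so that their derivatives are also orthogonal. Stationarity with respect to $f_\sigma$ gives

$$-f_\sigma''+\|g_\sigma'\|^2f_\sigma=(1,g_\sigma),\qquad f_\sigma(0)=f_\sigma(1)=0 .$$

Thus the $f_\sigma$ are even about $1/2$ and their derivatives are odd. Differentiation is injective on $H_0^1$, so these $2s$ functions are independent. For $\nu=2$, the functions $u$ and $\partial_2u$ are nonzero and orthogonal. Hence every minimizer is nondegenerate.

Every minimizing sequence has a subsequence that converges in $L^2$ to a minimizer. By Proposition 4.1(i), there is therefore a $\delta>0$ such that every $v$ of rank at most $s$ with $E(v)\le E_s+\delta$ is nondegenerate of rank $s$. The sets $\mathcal X_L$ are uniformly bounded by coercivity. Their limits are functions of this kind, by weak lower semicontinuity of $E$. ∎

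**4.2. Locking at degenerate solutions.** Let $D=2$ with natural boundary conditions, that is, $\Gamma_1=\Gamma_2=\emptyset$. In this subsection the digits may be ordered as before, or those of $m_1$ and $m_2$ may be interleaved from coarse to fine. We put $i(k)=k$ in the first case and $i(k)=2k$ in the second.

Fix distinct real numbers $\lambda_1,\dots,\lambda_s$ and define

$$Y_\delta(m_1,m_2)=\sum_{\sigma=1}^se^{(\lambda_\sigma+\delta)h(m_1+m_2)} .$$

Each summand has TT rank one in both orderings. For $0<\delta\le1$, the norm $\|Y_\delta-Y_0\|_1$ is comparable to $\delta$, uniformly in $L$. The continuum limit of $Y_0$ is degenerate.

Fix $k$ with $2^k>s$ and a window length $p\ge1$, and put $k'=k+p-1$. We consider any ranks with

$$r_i\ge\min\{2^i,s,2^{d-i}\}\ \text{ for all }i,\qquad r_{i(k)}=r_{i(k')}=s. \tag{4.1}$$

A uniform rank bound $s$ is one example. A *$p$-site step* is a transition between two tensors that have TT representations of ranks $\mathbf r$ differing only in $p$ consecutive cores.

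THEOREM 4.3. *In this setting, let $\kappa\ge1$. There are $c,\delta_0>0$ and $L_0$, depending only on the $\lambda_\sigma$, $k$, $p$ and $\kappa$, such that the following holds for $L\ge L_0$, $0<\delta\le\delta_0$ and all ranks satisfying* (4.1).

(i) *Let $J$ satisfy* (E) *with this $\kappa$ and have the minimizer $Y_0$. Then ALS started at $Y_\delta$ satisfies*

$$\|X^{(n)}-Y_0\|_1\ge c\,\|Y_\delta-Y_0\|_1\qquad\text{for all }n\le c\,2^L .$$

(ii) *Consider any sequence of $p$-site steps starting at $Y_\delta$ whose distance from $Y_0$ in $\|\cdot\|_1$ never exceeds $\kappa\|Y_\delta-Y_0\|_1$. During its first $c\,2^{L/2}$ steps, this distance is at least $c\|Y_\delta-Y_0\|_1$.*

The choice $J(X)=\frac12\|X-Y_0\|_1^2$ is a discretization of $-\Delta u+u=f$ with Neumann data. Part (ii) applies to two-site DMRG with truncation to the ranks $\mathbf r$, as long as its errors satisfy the stated bound. The proof constructs a quantity that local updates almost conserve.

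*Proof.* Put $H=2^{-k}$, $M=2^{L-k}$ and $M'=2^{L-k'}$. For a grid function $X$ define

$$\gamma_m(X)=\Big(\int_0^{2^{-k'}}e^{\lambda_\sigma y}X(m,y)\,dy\Big)_{\sigma=1}^s\in\mathbb R^s .$$

The discrete Sobolev inequality and the definition of $\|\cdot\|_1$ give

$$\|\gamma_m(X)\|\le C\|X\|_1,\qquad\|\gamma_m(X)-\gamma_{m-1}(X)\|\le Ch^{1/2}\|X\|_1. \tag{4.2}$$

Consider the following $s\times s$ matrices, which depend linearly on $X$:

$$A=(\gamma_0,\gamma_M,\dots,\gamma_{(s-1)M}),\quad A_+=(\gamma_M,\gamma_{2M},\dots,\gamma_{sM}),\quad B=(\gamma_0,\gamma_{M'},\dots,\gamma_{(s-1)M'}).$$

We have $\gamma_m(Y_\delta)=G\,(e^{(\lambda_\sigma+\delta)hm})_\sigma$. As $h,\delta\to0$, the matrix $G$ tends to the Gram matrix of the functions $e^{\lambda_\sigma y}$ on $(0,2^{-k'})$. Thus $A(Y_0)$ and $B(Y_0)$ are products of $G$ with fixed invertible Vandermonde matrices.

By (4.2), there is a ball $\mathcal B$ around $Y_0$ in the norm $\|\cdot\|_1$, with a radius independent of $L\ge L_0$, on which $A^{-1}$ and $B^{-1}$ are uniformly bounded. On $\mathcal B$ the function

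$$\psi(X)=\operatorname{tr}\big(A(X)^{-1}A_+(X)\big)$$

is Lipschitz continuous, uniformly in $L$. For small $\delta$,

$$\psi(Y_\delta)=e^{\delta H}\sum_\sigma e^{\lambda_\sigma H},\qquad\text{so that}\qquad\psi(Y_\delta)-\psi(Y_0)\ge c_1\delta \tag{4.3}$$

with $c_1>0$. Let $X,\widetilde X\in\mathcal B$ be related by a $p$-site step. In the first ordering, the rows of the unfoldings at $i(k)$ and $i(k')$ are the restrictions to vertical strips. In the second ordering they are the restrictions to squares, of which we use only those adjacent to $y=0$. In both cases we call these sets cells.

*Case 1: the first $i(k)$ cores are unchanged.* The two unfoldings at $i(k)$ have a common left factor with $s$ columns. Its rows for the cells $0,\dots,s$ are linearly dependent. Hence the same nontrivial relation $\sum_{j=0}^s\xi_j\gamma_{jM}=0$ holds for $X$ and $\widetilde X$. Since $A$ is invertible, $\xi_s\ne0$. Then $A^{-1}A_+$ is the same companion matrix for both tensors, and

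$$\psi(\widetilde X)=\psi(X). \tag{4.4}$$

*Case 2: one of the first $i(k)$ cores changes.* All cores after $i(k')$ are then unchanged. So the restrictions of $X$ and $\widetilde X$ to the cells of level $k'$ lie in one space $V$ with $\dim V\le s$.

Let $\gamma^0,\gamma^1:V\to\mathbb R^s$ be the functionals $\gamma$ at the first and last grid line of a cell. Since $B(X)$ is invertible, $\gamma^0$ is surjective, and hence bijective. With $\Theta=\gamma^1(\gamma^0)^{-1}$, both tensors satisfy

$$\gamma_{(j+1)M'-1}=\Theta\,\gamma_{jM'}\qquad\text{for all }j .$$

Taking $j=0,\dots,s-1$ and using the bound on $B(X)^{-1}$ shows that $\|\Theta\|\le C$. Consequently

$$\gamma_{(j+1)M'}=\Theta\gamma_{jM'}+\big(\gamma_{(j+1)M'}-\gamma_{(j+1)M'-1}\big).$$

We iterate this identity $M/M'=2^{p-1}$ times and obtain

$$A_+(Z)=\Theta^{2^{p-1}}A(Z)+\mathcal E(Z),\qquad Z\in\{X,\widetilde X\}.$$

Here $\mathcal E$ is a single linear map, built from powers of $\Theta$ and the jumps between cells. By (4.2), $\|\mathcal E(Z)\|\le Ch^{1/2}\|Z\|_1$ for all grid functions $Z$. For both tensors we therefore have

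$$\psi(Z)=\operatorname{tr}\Theta^{2^{p-1}}+\operatorname{tr}\big(A(Z)^{-1}\mathcal E(Z)\big),$$

with the same first term. Subtraction gives

$$|\psi(\widetilde X)-\psi(X)|\le Ch^{1/2}\|\widetilde X-X\|_1. \tag{4.5}$$

To prove (i), put $\rho=\|Y_\delta-Y_0\|_1$. By (E) and the monotonicity of $J$, all micro-iterates stay within $\sqrt\kappa\rho$ of $Y_0$. For small $\delta$ they therefore lie in $\mathcal B$. A micro-step of length $t$ decreases $J$ by at least $\alpha t^2/2$, so the squared lengths of all micro-steps sum to at most $\kappa\rho^2$.

During $n$ half-sweeps, at most $2kn$ micro-steps fall under Case 2. By (4.4), (4.5) and the Cauchy–Schwarz inequality,

$$|\psi(X^{(n)})-\psi(Y_\delta)|\le Ch^{1/2}(2kn\kappa)^{1/2}\rho\le C(hn)^{1/2}\delta .$$

For $n\le c/h$ with small $c$, this is at most $c_1\delta/2$. By (4.3), $|\psi(X^{(n)})-\psi(Y_0)|\ge c_1\delta/2$. The Lipschitz continuity of $\psi$ now proves (i).

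In (ii), the sequence stays in $\mathcal B$ for small $\delta$, and each step has length at most $2\kappa\rho$. After $n$ steps, $\psi$ has changed by at most $Cnh^{1/2}\delta$. The same conclusion follows for $n\le ch^{-1/2}$. ∎

For any $k_0$ one can choose $k$ so large that (4.1) is compatible with $k_0$-saturated ranks. Since $\delta$ may be arbitrarily small, the proof of Corollary 3.8 shows that (3.2) fails near $Y_0$ for large $L$. Theorem 3.4 is therefore false without nondegeneracy.

## 5. Conclusions and perspectives

We have shown that the condition number of the discrete operator does not determine the speed of ALS in the QTT format. Under (N) and for saturated ranks, the iterates generate stable finite element spaces on the intermediate levels. A half-sweep is then within a factor $O(L)$ of minimization over the sum of its local spaces. For Laplace-type problems with regular iterates, it is within a constant factor. At the degenerate solutions of Section 4.2, the local updates almost conserve a spectral quantity, and exponentially many sweeps can be necessary.

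Several questions remain open. We do not know whether the factor $L$ is needed for rough coefficients. Our constants depend on the coordinate ranks, and this dependence should be quantified. Mesh-independent bounds for the number $\kappa_*$ in Corollary 3.9 at inexact minimizers would complete the local theory. For the interleaved ordering we have proved only the negative result. A positive one would require projections that preserve continuity across all faces of a cell at once.
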